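# Relating the Depth of Graph Neural Networks to the Range of Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural causal model (SCM) and a graph neural network (GNN) both compute along the edges of a graph. The SCM follows every path to its end, while the GNN stops after a fixed number of layers. We determine, for each Markovian SCM, how many layers are needed to generate all of its interventional distributions. Up to polylogarithmic factors, the answer is the *causal range*: the distance beyond which no change of intervention moves the distribution by more than 1/2 in total variation. Networks much shallower than this have error close to 1. The key is a decay law: causal influence that is bounded away from 1 at a single distance decays exponentially from there on, whatever the degrees, state spaces and mechanisms. We characterize the depth needed for counterfactuals in the same way, and show that the two depths can be far apart. There are SCMs on $n$ variables for which two layers give all interventions exactly, while counterfactuals require $\Omega(n/\log n)$ layers, as does passing messages only from cause to effect.

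## 1 Introduction

Predicting the consequences of an action requires a causal model (Pearl, 2009), and doing so in large systems requires a model that can be evaluated in parallel. Neural causal models replace each structural equation by a network (Xia et al., 2021). They are fully expressive, but they are evaluated in causal order, one generation of variables after another.

Zečević et al. (2021) proposed an alternative. A single GNN is placed on the causal graph, an intervention deletes edges, and a few layers generate all variables at once. They argue that such a model can match some of the interventional distributions of any SCM, and they ask for an extension to counterfactuals that stays equally feasible. Two questions remain. Which SCMs can a GNN of a given depth represent under *all* interventions? And do counterfactuals necessarily cost more?

We answer both questions. Our contributions are: (1) We prove that causal influence in a Markovian SCM decays exponentially once it is bounded away from 1; (2) We characterize the depth needed for interventions, SCM by SCM, up to polylogarithmic factors; (3) We do the same for counterfactuals and prove a nearly linear gap between the two depths; (4) We show that for finite variables one universal network attains the interventional bound from observational quantities; (5) We show that a nearly logarithmic overhead is unavoidable, and that the characterization fails under hidden confounding.

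## 2 Background and Related Work

We first fix notation and then review the closest results on neural-causal models and on local sampling.

**Notation.** Total variation distance is written $\mathrm{TV}$, and $P|_A$ is the marginal of $P$ on the node set $A$. The letters $c,C$ denote positive absolute constants. All maps and events are Borel. Throughout, $n\ge2$, $0<\varepsilon\le1/2$ and $0<\gamma\le1$.

**Causal Inference.** A Markovian SCM consists of equations $V_i:=f_i(V_{\mathrm{pa}(i)},U_i)$ on a directed acyclic graph $G$, with independent noises $U_i$ uniform on $[0,1]$. The nodes $1,\dots,n$ are numbered in topological order. Each $V_i$ takes values in a Borel subset of $\mathbb R$, which up to isomorphism covers discrete, continuous and vector-valued variables. We fix a *default* value for each. SCMs are Markovian unless stated otherwise.

An intervention $w$ sets some nodes to constants and leaves the others unset. It produces the vector $V^w$, with law $P_w$. The laws $P_w$ form the interventional layer $\mathcal L_2$ of Pearl's hierarchy. The joint laws of several $V^w$ form the counterfactual layer $\mathcal L_3$.

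The mutilated graph $G_w$ lacks the edges into set nodes, and $d_w$ is distance in $G_w$ with directions ignored. We write $v\supseteq w$ if $v$ makes all the assignments of $w$. In that case $d_v\ge d_w$.

**Graph Neural Networks.** With node identifiers and unrestricted maps, message passing is equivalent to the LOCAL model of distributed computing (Loukas, 2020). For causal decoders, Sánchez-Martín et al. (2022) require as many layers as the longest directed path has edges. Their condition depends on the graph alone and does not say what a particular SCM needs. The expressivity results of Xia et al. (2021) and Ejaz and Bareinboim (2026) place no limit on the number of sequential steps. Emadi (2026) separates the layers of the hierarchy by a different resource, description length.

**Local Sampling and Decay of Influence.** Feng and Yin (2018) relate LOCAL sampling to strong spatial mixing, which controls influence under every *conditioning*. That property is too strong for SCMs. If the $X_i$ are independent bits and $Y_i:=X_i\oplus X_{i+1}$, one layer generates the model, although conditioning on the $Y_i$ ties all the $X_i$ together.

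Brandão and Kastoryano (2019) prepare lattice Gibbs states by patching regions with local recovery maps, assuming that correlations decay. Our sampler adapts their patching idea. Its schedule comes from the decompositions of Linial and Saks (1993), Miller et al. (2013) and Elkin and Neiman (2016).

Earlier routes to exponential decay assume sufficiently noisy mechanisms (Polyanskiy and Wu, 2017), or an influence that is small relative to the size of a boundary (Dobrushin and Shlosman, 1985). Theorem 1 needs neither assumption. Its proof uses a crossing argument in the spirit of Fischer et al. (1985) and the level-set proof of Cheeger's inequality (Lawler and Sokal, 1988).

## 3 The Depth-Range Connection

We follow Zečević et al. (2021) in running the network on the mutilated graph. We also supply the assigned values as features.

**Definition 1 (Interventional GNN.)** Under the intervention $w$, node $i$ receives the feature $\mathbf d_i=(i,w_i,Z_i)$. Here $w_i$ is its assigned value or the flag "unset", and the $Z_i$ are independent and uniform on $[0,1]$. A GNN of depth $L$ encodes $\mathbf d_i$ as $\mathbf h_i^0$ and computes
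$$\mathbf h_i^t=\phi_t\Big(\mathbf h_i^{t-1},\bigoplus_{j\in\mathcal N_w(i)}\psi_t(\mathbf h_i^{t-1},\mathbf h_j^{t-1})\Big),\qquad t=1,\dots,L,$$
where $\mathcal N_w(i)$ contains the parents and children of $i$ in $G_w$. It then reads the output $\hat V_i^w$ from $\mathbf h_i^L$. The GNN is *forward-only* if it aggregates over parents only. Its *$\mathcal L_2$-error* is
$$\sup_w\ \mathrm{TV}\big(\mathrm{Law}(\hat V^w),P_w\big).$$

The maps may be tailored to the SCM, so our lower bounds hold at any width and for any training procedure. The only restriction on the network is the following one.

**Proposition 1 (Locality.)** *(i) Let $v,v'\supseteq u$. If two runs of a depth-$L$ GNN, under $v$ and $v'$, have the same features within $d_u$-distance $L$ of $i$, then they have the same output at $i$. (ii) Any rule that computes each output $i$ from the features within $d_w$-distance $L$ of $i$ is realized by a depth-$L$ GNN with sum aggregation and one pair $\phi,\psi$.*

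The matching notion for SCMs mentions no network and depends only on the graph and $\mathcal L_2$.

**Definition 2 (Causal Range.)** For interventions $w,w'$, let $w\wedge w'$ consist of the assignments they share, and let $D(w,w')$ be the set of nodes they treat differently. Put
$$\mathrm{Far}_r=\{i: d_{w\wedge w'}(i,D(w,w'))>r\},\qquad \theta(r)=\sup_{w,w'}\mathrm{TV}\big(P_w|_{\mathrm{Far}_r},P_{w'}|_{\mathrm{Far}_r}\big).$$
The *causal range* is $R_2=\min\{r\ge0:\theta(r)\le1/2\}$.

The range is at most the length of the longest directed path, because interventions affect only descendants. It can be far smaller. Our first theorem shows that the threshold $1/2$ is immaterial.

**Theorem 1 (Decay of Causal Influence.)** *Suppose that $\theta(r)\le1-\gamma$, or that some GNN of depth $r$ has $\mathcal L_2$-error at most $1-\gamma$. Then for all $t\ge0$,*
$$\theta(t)\le\frac2{\sqrt\gamma}\exp\Big(-\frac{c\,\gamma^2}{\ln(2/\gamma)}\cdot\frac t{r+1}\Big).$$

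*Outline (proof in A.2).* Unlike in a Markov chain, directed paths may cross a given distance from the intervention many times and in both directions. Simply repeating a coupling therefore does not work. Instead, we show that several distant regions cannot agree almost perfectly on a random event. We reveal the variables in causal order and count the regions that, taken in isolation, favor the event. This count moves by single steps, so it passes through a tie, and at a tie the regions disagree with substantial probability. A Cheeger argument turns this into a contraction of variance from each group of regions to the next.

The bound does not involve $n$, the degrees or the state spaces, and deterministic mechanisms are allowed. It leads to our main result.

**Theorem 2 (Depth Equals Range.)** *For every SCM:*

*(i) If a GNN of depth $L$ has $\mathcal L_2$-error at most $1-\gamma$, then $R_2\le C\gamma^{-2}\ln^2(2/\gamma)\,(L+1)$.*

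*(ii) Some GNN of depth at most $C(R_2+1)\ln^3(n/\varepsilon)$ has $\mathcal L_2$-error at most $\varepsilon$. For fixed $\varepsilon$, the depth is $O((R_2+1)\log^2n\log\log n)$.*

The network in (ii) does not evaluate the structural equations in order. It starts from an intervention on *every* variable, whose outcome is known. It then lifts the surplus assignments in a few phases, repairing the sample near the lifted nodes each time.

Combining the two parts shows that a barely informative network certifies the existence of an accurate one.

**Corollary 1 (Boosting.)** *If depth $L$ achieves $\mathcal L_2$-error $0.99$, then depth $O((L+1)\log^3(n/\varepsilon))$ achieves $\mathcal L_2$-error $\varepsilon$.*

For exact representation at bounded degree, the dependence on $n$ disappears.

**Corollary 2 (Exact Representation.)** *If a depth-$r$ GNN has $\mathcal L_2$-error zero, then $\theta(r)=0$. Conversely, if $\theta(r)=0$ and $G$ has maximum degree $\Delta$, then depth $(2r+2)(\Delta+1)^{2r+2}$ achieves $\mathcal L_2$-error zero.*

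## 4 GNN-based Counterfactual Inference

A GNN expresses counterfactuals by reusing its noise $Z$ across interventions. The relevant range now compares outcomes rather than distributions.

**Definition 3 (Counterfactual Range.)** Let
$$\chi(r)=\sup_{w,w'}\Pr\big(V^w_{\mathrm{Far}_r}\ne V^{w'}_{\mathrm{Far}_r}\big),\qquad R_3=\min\{r\ge0:\chi(r)\le1/4\}.$$
The *$\mathcal L_3$-error* of a GNN is the supremum, over $w,w'$, of the total variation distance between the laws of $(\hat V^w,\hat V^{w'})$ and $(V^w,V^{w'})$.

**Theorem 3 (Counterfactual Depth.)** *For every SCM:*

*(i) A GNN of depth $L$ has $\mathcal L_3$-error at least $\chi(L)$. Hence error $1/4$ requires $L\ge R_3$.*

*(ii) Some GNN of depth at most $C(R_3+1)\ln^2(n/\varepsilon)$, which generates each $U_i$ from $Z_i$, satisfies $\Pr(\hat V^w\ne V^w)\le\varepsilon$ for every $w$. It therefore matches the joint law of any $j$ worlds within $j\varepsilon$.*

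GNNs thus reach the whole hierarchy. Since $\mathcal L_2$ does not determine $\mathcal L_3$, one might hope to choose, among all SCMs with given interventional distributions, one whose counterfactuals are no deeper than its interventions. The next theorem shows that this is impossible in general.

**Theorem 4 (Depth Hierarchy.)** *For infinitely many $n$ there is an SCM with bounded degree, bounded finite state spaces, conditional probabilities bounded away from zero, and longest directed path of length $\ell=\Theta(n/\log n)$, such that:*

*(i) A GNN of depth 2 has $\mathcal L_2$-error zero.*

*(ii) Every SCM with the same graph and the same interventional distributions, even one with dependent noises, has $\chi(\ell-1)\ge1-1/n$.*

*(iii) Every forward-only GNN of depth less than $\ell$ has $\mathcal L_2$-error at least $1-1/n$.*

In this model no intervention changes the distribution beyond distance 2. Yet the interventional distributions imply that some change of intervention alters outcomes at distance $\ell$ with probability close to 1. In terms of depth, the trade-off raised by Zečević et al. (2021) is therefore unavoidable.

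Part (iii) also bears on architecture: messages from effects back to causes can reduce the depth from nearly linear to constant. The phenomenon is related to the failure of Markovian couplings for some rapidly mixing chains (Kumar and Ramesh, 2001).

## 5 Identifiability and Estimation

The lower bound of Theorem 2 allows a network designed for one SCM. For finite variables the upper bound needs no such design. Let $K=\lceil e\ln(3n/\varepsilon)\rceil$.

**Corollary 3 (Universal Network.)** *Fix $n,q,r,\varepsilon$. Append to each feature the node's parent list and a conditional probability table. There is one GNN, of depth $O((r+1)\log^2(n/\varepsilon))$, with the following property. On every SCM with $n$ variables taking values in $\{1,\dots,q\}$, if each supplied table row is within total variation $\eta$ of the true row, the $\mathcal L_2$-error is at most*
$$2\varepsilon/3+K\theta(r)+(2K+1)n\eta .$$

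If the observational distribution is positive, the true tables are its conditionals $P(V_i\mid V_{\mathrm{pa}(i)})$. The network then maps the graph and observational quantities to samples from every interventional distribution. By Theorem 1, it competes with any tailored network at a polylogarithmic cost in depth.

## 6 Illustration of the Limits

Two examples show which features of Theorem 2 are necessary. Both use the nonlocal boxes of Popescu and Rohrlich (1994). The first iterates these boxes along the edges of a graph, an idea of Balliu et al. (2025). Their lower bound uses round elimination, whereas ours uses Ramsey theory and holds for a fixed graph known to the network. It needs very large finite state spaces.

**Proposition 2 (Logarithmic Overhead.)** *For infinitely many $n$ there is an SCM with $\theta(2)=0$ for which $\mathcal L_2$-error at most $1-1/n$ requires depth $\Omega(\log n/\log\log n)$.*

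General families of distributions can transmit no signal and still be impossible to generate locally (Le Gall et al., 2019). Theorem 2 says that in Markovian SCMs this gap is only polylogarithmic. Hidden confounding makes it linear.

**Proposition 3 (Hidden Confounding.)** *For every $n\ge4$ there is an SCM on a path, with noises shared only between adjacent nodes, that has $\theta(2)=0$ and for which every GNN of depth less than $(n-1)/2$ has $\mathcal L_2$-error at least $1-1/n$.*

## 7 Conclusions and Future Work

The depth a GNN needs in order to act as a causal model is governed by how far the effects of the SCM reach (Thms. 2, 3). Beyond that distance, influence decays exponentially (Thm. 1). Interventions and counterfactuals can require very different depths (Thm. 4).

These results concern depth only. Our readouts sample conditional distributions, which may be expensive, and we give no guarantee for gradient training. It remains to find conditions under which the readouts are small networks. It also remains to locate the worst-case overhead between $\log n/\log\log n$ and $\log^2n\log\log n$.

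## Appendix A. Proofs

### A.1 Proof for Proposition 1 and a Lemma on Conditionals

*Proof of Proposition 1.* (i) By induction on $t$, the two runs have the same $\mathbf h_j^t$ whenever $d_u(i,j)\le L-t$. Indeed, the neighborhood of $j$ in either run is a subset of its $G_u$-neighborhood, and this subset is determined by the features of $j$ and its $G_u$-neighbors.

(ii) Each node stores an $n$-row table. Row $j$ is $(1,\mathbf d_j)$ if the node has heard of $j$, and zero otherwise. Messages are tables. The update adds the node's own table to the sum of the messages and divides each nonzero row by its first entry. After $L$ layers the table lists the features within distance $L$, and the readout applies the rule. ∎

Conditional distributions in an SCM are local as well. For an intervention $v$ and a node set $B$, let $B^+$ consist of $B$ and its children in $G_v$.

**Lemma 1 (Local Conditionals.)** *Under $P_v$, the conditional law of $V_B$ given all other variables has an everywhere-defined version $\kappa_B^v$ that uses only the mechanisms of $B^+$, as modified by $v$, and the values outside $B$ of $B^+$ and its $G_v$-parents. If $B_1^+,\dots,B_s^+$ are disjoint, then $\bigotimes_a\kappa^v_{B_a}$ is a conditional law of the variables in $\bigcup_aB_a$ given all the others.*

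*Proof.* For finite variables, normalize the product of the factors that involve $B$, using default values if this product vanishes identically.

In general, visit the nodes in topological order. Maintain the conditional law $\mu$ of the visited variables inside $B$ given the visited variables outside $B$.

- At $i\in B$, extend $\mu$ by the mechanism of $i$, plugging in the values of its parents outside $B$.
- At $i\in B^+\setminus B$, extend $\mu$ in the same way and then condition on the value of $V_i$. This conditioning can be chosen jointly Borel in the measure and the value (Bertsekas and Shreve, 1978, Prop. 7.27).
- At any other node, $V_i$ is a function of visited outside variables and fresh noise, so $\mu$ is unchanged.

The final $\mu$ is $\kappa_B^v$. When the sets $B_a^+$ are disjoint, each step for their union changes at most one factor of the product. ∎

### A.2 Proof for Theorem 1

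Fix $w,w'$ with $D=D(w,w')\neq\emptyset$, and put $u=w\wedge w'$. The *level* of node $i$ is $h(i)=d_u(i,D)$, possibly infinite. The levels of $G_u$-neighbors differ by at most one. Set
$$p=2r+3,\qquad m=\lceil\log_2(4/\gamma)\rceil,\qquad k=2m.$$
The *cut* consists of the nodes of levels $0,p,2p,\dots$, so it contains $D$. For $j\ge0$, define the *segment* $T_j$ and the *shell* $A_j\subseteq T_j$ by
$$T_j=\{i:jp<h(i)<(j+1)p\},\qquad A_j=\{i:h(i)\in\{jp+r+1,\ jp+r+2\}\}.$$
Every node within $d_u$-distance $r$ of $A_j$ lies in $T_j$.

**Step 1: product approximations.** *For every $v\supseteq u$ there is a product measure $Q_v=\bigotimes_jQ_{v,j}$ on the shells such that $Q_{v,j}$ depends only on the restriction of $v$ to $T_j$, and*
$$\mathrm{TV}\big(P_v|_{\bigcup_j A_j},Q_v\big)\le1-\gamma.\tag{1}$$

If a depth-$r$ GNN is given, let $Q_v$ be the law of its outputs on the shells. By Proposition 1(i), the outputs on $A_j$ depend only on the features in $T_j$, which proves the claim.

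Suppose instead that $\theta(r)\le1-\gamma$. Obtain $v^\circ$ from $v$ by assigning the default value to every cut node that $u$ does not set. Let $Q_v$ be the marginal of $P_{v^\circ}$ on the shells. The interventions $v$ and $v^\circ$ differ only on the cut, and $v\wedge v^\circ\supseteq u$, so (1) holds. Under $v^\circ$, the cut holds constants that do not depend on $v$. Every unset node of $T_j$ has its parents in $T_j$ or in the cut. Hence the variables of $T_j$ are functions of the noises and assignments in $T_j$, as required.

In both cases $Q_w=Q_{w'}$, because no segment meets $D$. The remaining steps use only Step 1 and the fact that $P_w$ and $P_{w'}$ come from Markovian SCMs on $G_u$ whose mechanisms differ only on $D$.

**Step 2: distant shells cannot share a coin.** Let $v\in\{w,w'\}$ and $P=P_v$. Take $k$ distinct shells with an event $E_j$ on each, and let $S$ count the events that occur. We claim that
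$$P(0<S<k)\ \ge\ \frac\gamma2\,\min\{P(S=0),P(S=k)\}.\tag{2}$$

For a product measure $Q$ on the shells, let $N(Q)$ count the events with $Q(E_j)>1/2$. By independence and $2^{-m}\le\gamma/4$,
$$N(Q)\le m\ \Rightarrow\ Q(S=k)\le\gamma/4,\qquad N(Q)\ge m\ \Rightarrow\ Q(S=0)\le\gamma/4.\tag{3}$$

Draw $V\sim P$, and let $v_i$ extend $v$ by setting nodes $1,\dots,i$ to $V_1,\dots,V_i$. The noises are independent and the order is topological, so $P_{v_i}$ is the conditional law of $V$ given $V_1,\dots,V_i$.

Put $N_i=N(Q_{v_i})$. Then $N_0$ is deterministic. Also $|N_i-N_{i-1}|\le1$, because node $i$ lies in at most one segment. Finally, $P_{v_n}$ is a point mass. By (1) and (3), $S=k$ therefore forces $N_n>m$, and $S=0$ forces $N_n<m$.

Let $\tau$ be the first $i$ with $N_i=m$. If $N_0\le m$, then $\tau$ is finite on the event $S=k$. Otherwise $\tau$ is finite on the event $S=0$. Thus $P(\tau<\infty)$ is at least the minimum in (2).

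On the event $\tau=i$, both implications in (3) apply, and (1) gives
$$P_{v_i}(S\in\{0,k\})\le1-\gamma+\gamma/2.$$
The event $\tau=i$ is determined by $V_1,\dots,V_i$. Summing over $i$ yields $P(0<S<k)\ge(\gamma/2)P(\tau<\infty)$, which proves (2).

**Step 3: from events to functions.** Let $g_1,\dots,g_k$ be bounded functions, each of a different shell. Put $\overline g=\max_j g_j$ and $\underline g=\min_j g_j$. We claim that under $P$,
$$\mathrm{Var}(g_k)\le\frac{128}{\gamma^2}\,\mathbb E(\overline g-\underline g)^2.\tag{4}$$

Subtract a median of $g_k$ from all the functions. For $s>0$, apply (2) to the events $E_j=\{g_j>s\}$. Write $a=P(S=k)$, $b=P(0<S<k)$ and $z=P(S=0)$. Since $a\le1/2$, we have $a\le b+z$, and hence
$$a\le b+\min(a,z)\le b+2b/\gamma.$$
It follows that
$$P(\overline g>s)=a+b\le\frac4\gamma\,P(\underline g\le s<\overline g).$$
Multiply by $2s$ and integrate over $s>0$. With $x_+=\max(x,0)$, this gives
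$$\mathbb E\,\overline g_+^{\,2}\le\frac4\gamma\,\mathbb E\big(\overline g_+^{\,2}-\underline g_+^{\,2}\big)\le\frac8\gamma\,\mathbb E\big[\overline g_+(\overline g-\underline g)\big].$$
By Cauchy–Schwarz, $\mathbb E\,\overline g_+^{\,2}\le64\gamma^{-2}\,\mathbb E(\overline g-\underline g)^2$. The same argument applied to the functions $-g_j$ bounds $\mathbb E(-\underline g)_+^2$. Since $g_k^2\le\overline g_+^{\,2}+(-\underline g)_+^2$, (4) follows.

**Step 4: contraction of variance.** Let $F$ be an event determined by the nodes of level greater than $t$. For each $j\ge0$ with $jp+r\le t$, define
$$g_j=P\big(F\mid V_i:\ h(i)\le jp+r+2\big).$$

Apply Lemma 1 to $B=\{i:h(i)>jp+r+2\}$. The event $F$ depends only on $A_j\cup B$. The kernel $\kappa_B$ reads only values in $A_j$ and uses no mechanism of $D$. So $g_j$ is a function of the shell $A_j$, and it is the *same* function under $w$ and $w'$. Under either law, $(g_j)$ is a martingale with values in $[0,1]$ and mean $P(F)$.

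Among $g_j,\dots,g_{j+k-1}$, the maximum minus the minimum is at most $2\max_a|g_{j+a}-g_j|$. By Doob's $L^2$ inequality, its second moment is at most $16(\mathrm{Var}\,g_{j+k-1}-\mathrm{Var}\,g_j)$. Substituting into (4) gives
$$\mathrm{Var}\,g_j\le\lambda\,\mathrm{Var}\,g_{j+k-1},\qquad\lambda=1-\gamma^2/2048.$$

Suppose that $J=\lfloor t/(kp)\rfloor\ge1$. All indices up to $J(k-1)$ are admissible, so under both laws
$$\mathrm{Var}\,g_{k-1}\le\lambda^{J-1}/4.\tag{5}$$

**Step 5: comparing the means.** Suppose that $\delta=P_w(F)-P_{w'}(F)>0$. For $j=0,\dots,k-1$, let $E_j$ be the event that $g_j$ exceeds the midpoint of these two probabilities. Apply (3) to the common measure $Q_w=Q_{w'}$ and then use (1). We obtain
$$P_w(S<k)\ge3\gamma/4\qquad\text{or}\qquad P_{w'}(S>0)\ge3\gamma/4.$$
In either case, under the corresponding law, some $g_j$ deviates from its mean by at least $\delta/2$ with probability at least $3\gamma/4$. Kolmogorov's maximal inequality and (5) give $3\gamma/4\le\lambda^{J-1}/\delta^2$. Since $J-1\ge t/(kp)-2$,
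$$\delta\le\frac2{\sqrt\gamma}\exp\Big(-\frac{\gamma^2t}{4096\,kp}\Big).$$
This also holds when $J=0$, because the right side then exceeds 1. Finally, $p\le3(r+1)$ and $k=O(\ln(2/\gamma))$. Taking the supremum over $F,w,w'$ proves the theorem. ∎

### A.3 Proofs for Theorem 2 and Corollaries 1, 2 and 3

We first build the sampler and then schedule it. Fix $w$ and $r$, and measure all distances by $d=d_w$. Each $Z_i$ is split into as many independent uniform variables as needed.

A *schedule* partitions the unset nodes into phases $S_1,\dots,S_K$. It further partitions each phase into clusters of diameter at most $\rho$, at mutual distance at least $2r+3$.

**Lemma 2 (Lifting Interventions.)** *Given a schedule, one can sample within total variation $K\theta(r)$ of $P_w$ so that each output depends only on the features and schedule labels within distance $K(\rho+2r+2)$.*

*Proof.* Let $v_t$ extend $w$ by default values on $S_{t+1}\cup\dots\cup S_K$. Then $P_{v_0}$ is a point mass and $v_K=w$. Start from that point mass.

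In phase $t$, for each cluster of $S_t$, let $B$ be its $r$-neighborhood and redraw $V_B$ from $\kappa_B^{v_t}$. Use fresh noise from the lowest-numbered node of the cluster.

These blocks are at mutual distance at least 3, so their sets $B^+$ are disjoint. By Lemma 1, the phase reads only the values on $O_t=\{i:d(i,S_t)>r\}$, and it maps $P_{v_t}|_{O_t}$ to $P_{v_t}$. The interventions $v_{t-1}$ and $v_t$ both extend $w$ and differ only on $S_t$. Therefore
$$\mathrm{TV}\big(P_{v_{t-1}}|_{O_t},P_{v_t}|_{O_t}\big)\le\theta(r).$$
Kernels do not increase total variation, so each phase adds at most $\theta(r)$ to the error.

A block has diameter at most $\rho+2r$, and its kernel reads at most two steps beyond it. Each phase therefore adds at most $\rho+2r+2$ to the radius of dependence. ∎

**The random schedule.** We use the exponential shifts of Miller et al. (2013) and Elkin and Neiman (2016). Put
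$$s=2r+2,\qquad K=\lceil e\ln(3n/\varepsilon)\rceil,\qquad\rho=2\lceil s\ln(3nK/\varepsilon)\rceil.$$
In each phase, every node $a$ independently draws an exponential variable of mean $s$ and truncates it at $\rho/2$. Call the result $\sigma_a$. The *score* of $a$ at $i$ is $\sigma_a-d(a,i)$. We say that $a$ *captures* $i$ if its score at $i$ exceeds every other score by more than $s$. Let $S_t$ consist of the unset nodes first captured in phase $t$, clustered by captor.

The score of $i$ at itself is nonnegative, so its captor lies within distance $\rho/2$. Clusters thus have diameter at most $\rho$, and capture is decided within distance $\rho/2+s\le\rho$. If different nodes capture $i$ and $j$ in one phase, adding the two margin inequalities gives $2d(i,j)>2s$. Hence $d(i,j)\ge2r+3$.

Truncation occurs somewhere with probability at most $nKe^{-\rho/(2s)}\le\varepsilon/3$. For untruncated variables, $\Pr(\sigma_a>y+s)\ge e^{-1}\Pr(\sigma_a>y)$ for every real $y$. Conditioning on the other shifts shows that $a$ captures $i$ with at least $1/e$ times the probability that it has the top score at $i$. Summing over $a$, node $i$ is captured in each phase with probability at least $1/e$. So some node is never captured with probability at most $ne^{-K/e}\le\varepsilon/3$.

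We thus obtain a schedule except with probability $2\varepsilon/3$. Run the sampler of Lemma 2, treating uncaptured nodes as set to their defaults. By Proposition 1(ii), this is a GNN with
$$\text{depth}\le K(\rho+2r+2)+\rho=O\big((r+1)\log^2(n/\varepsilon)\big),\qquad \mathcal L_2\text{-error}\le\frac{2\varepsilon}3+K\theta(r).\tag{6}$$

*Proof of Theorem 2.* For (i), apply Theorem 1 with $r=L$ and choose $t$ so that its bound is at most $1/2$. For (ii), apply Theorem 1 at radius $R_2$ with $\gamma=1/2$. It gives $\theta(r)\le\varepsilon/(3K)$ for some $r=O((R_2+1)\log(K/\varepsilon))$. Substitute this $r$ into (6). ∎

*Proof of Corollary 1.* Apply part (i) with $\gamma=0.01$, and then part (ii). ∎

*Proof of Corollary 2.* By Proposition 1(i), the outputs of a depth-$r$ GNN under $w$ and $w'$ agree on $\mathrm{Far}_r$. This gives the first claim. For the second, greedily color $G$ with $(\Delta+1)^{2r+2}$ colors so that nodes of equal color are at distance at least $2r+3$. Apply Lemma 2 with colors as phases and single nodes as clusters. ∎

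*Proof of Corollary 3.* The sampler needs only the parent lists and mechanisms within its radius. These are now features, so the readout does not depend on the SCM.

The supplied tables define an SCM with laws $\tilde P_v$. Coupling node by node gives $\mathrm{TV}(\tilde P_v,P_v)\le n\eta$ for every $v$. Its influence function therefore satisfies $\tilde\theta(r)\le\theta(r)+2n\eta$. Apply (6) to this SCM and add $n\eta$. ∎

### A.4 Proof for Theorem 3

Part (i) holds because $\hat V^w$ and $\hat V^{w'}$ always agree on $\mathrm{Far}_L$. For part (ii), we first show that $\chi$ decays.

**Decay.** Let $\mathfrak T(v,v')$ be the Markovian SCM whose node $i$ has noise $U_i$ and holds the pair $(V_i^v,V_i^{v'})$. Fix $w,w'$ and use the notation of A.2 with $r=R_3$. The models $\mathfrak T(w,w')$ and $\mathfrak T(w,w)$ are SCMs on $G_u$ whose mechanisms differ only on $D$. Fixing an initial set of variables in either one yields a model $\mathfrak T(v,v')$ with $v,v'\supseteq u$.

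On the shells, the law of $\mathfrak T(v^\circ,v'^\circ)$ is a product whose $j$-th factor depends only on $v,v'$ within $T_j$. Coupling through the same $U$ shows that it is within $2\chi(R_3)\le1/2$ of the law of $\mathfrak T(v,v')$ on the shells. This is Step 1 with $\gamma=1/2$, so Steps 2 to 5 apply.

Take $F$ to be the event that the two coordinates differ somewhere on $\mathrm{Far}_t$. It has probability zero under $\mathfrak T(w,w)$. Therefore
$$\chi(t)\le3e^{-ct/(R_3+1)}.$$

**The network.** Choose $r=O((R_3+1)\log(K/\varepsilon))$ with $\chi(r)\le\varepsilon/(3K)$. Given $w$, draw the shifts of A.3 independently of $U$. In phase $t$, the *leader* of $i$ is the node with the top score at $i$, with ties broken by index. Let $w^t$ extend $w$ by default values at all unset nodes that have a $G_w$-neighbor with a different leader.

Under $w^t$, every unset node shares its leader with its parents. So $V_i^{w^t}$ depends only on the noises and assignments at nodes with the same leader as $i$, and these lie within distance $\rho$. Leaders are determined within distance $\rho/2$. Thus $V_i^{w^t}$ can be computed within distance $2\rho=O((R_3+1)\log^2(n/\varepsilon))$.

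Node $i$ outputs $V_i^{w^t}$ for the first phase $t$ in which it is captured, and its default if there is none.

If $i$ is captured in phase $t$, all nodes within distance $r+1$ share its leader. Hence $i$ is at distance greater than $r$ from $D(w,w^t)$. Except with probability $\chi(r)$, all nodes captured in phase $t$ therefore satisfy $V_i^{w^t}=V_i^w$. The total failure probability is at most $2\varepsilon/3+K\chi(r)\le\varepsilon$. ∎

### A.5 Proof for Theorem 4

The model hides each signal behind a random mask. The mask is drawn before the coefficients that determine which mask would cancel a given change. All arithmetic on variables is over $\mathbb F_2$.

**The model.** Let $T$ be large and put $m=16\lceil128\ln T\rceil$. Choose permutations $\pi_1,\dots,\pi_{42}$ of $[m]$ with the following property:

(E) If $|I|\ge m/8$, then at least $3m/4$ indices $i$ have $\pi_a(i)\in I$ for some $a$.

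Such permutations exist. For a fixed $I$, random permutations all map a fixed set of size $m/4$ outside $I$ with probability at most $(7/8)^{42m/4}<4^{-m}$, and there are at most $4^m$ pairs of sets.

The roots are uniform bits $X_{i,0}$ and uniform vectors $Y_{i,t}\in\mathbb F_2^{42}$, for $i\in[m]$ and $1\le t\le T$. With fresh uniform bits $A_{i,t}$, define
$$M_{i,t}:=\big(X_{\pi_1(i),t-1},\dots,X_{\pi_{42}(i),t-1},A_{i,t}\big),\qquad X_{i,t}:=\big\langle M_{i,t},(Y_{i,t},1)\big\rangle.$$
Each of these mechanisms independently *fails* with probability $1/64$ and then returns a uniform value.

There are $n=m(3T+1)$ nodes, the degree is at most 44, and all conditional probabilities are at least $2^{-49}$. The longest directed path has length $\ell=2T$. This is also the distance between the layers $X_{\cdot,0}$ and $X_{\cdot,T}$.

**Proof of (i).** If $M_{i,t}$ is unset, its last bit is uniform given its parents and its other bits. If $X_{i,t}$ is also unset, it is therefore a fair coin given $X_{\cdot,t-1}$ and $Y_{i,t}$.

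Each unset root samples its own value. An unset $X_{i,t}$ follows its mechanism if $M_{i,t}$ is set, and tosses a fair coin otherwise. This uses radius 1.

An unset $M_{i,t}$ follows its mechanism if $X_{i,t}$ is set. Otherwise it is drawn from its conditional law given its parents, $Y_{i,t}$ and $X_{i,t}$. This uses radius 2.

By Bayes' rule, each pair $(M_{i,t},X_{i,t})$ has the correct conditional law given the earlier layers and $Y$, independently over $i$. The joint law is therefore exactly $P_w$.

**Proof of (ii) and (iii).** Call a random family $(\hat V^w)_w$ *ordered* if, for fixed noise, each $\hat V_i^w$ depends on $w$ only at $i$ and its ancestors. Forward-only GNNs are ordered, and so is every SCM on $G$, whatever its noise distribution. Consider an ordered family with $\mathcal L_2$-error at most $1-\gamma$.

Draw $x,x'\in\mathbb F_2^m$ and values $y$ for all the $Y_{i,t}$, uniformly and independently. Run the family with common noise under $do(X_{\cdot,0}=x,Y=y)$ and under $do(X_{\cdot,0}=x',Y=y)$. Write $\hat A_{i,t}$ for the last bit of $\hat M_{i,t}$. Call a run *good* if $\hat X_{\cdot,0}$ has the assigned value and, for each $t$, at most $m/16$ indices $i$ violate
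$$\hat X_{i,t}=\hat A_{i,t}+\sum_a y_{i,t,a}\,\hat X_{\pi_a(i),t-1}.$$

In the true model, a violation requires one of two mechanisms to fail. These events have probability at most $1/32$ and are independent over $i$. By Hoeffding's inequality, a true sample is good except with probability $Te^{-m/512}\le T^{-3}$. So each run is good with probability at least $\gamma-T^{-3}$. Given $y$ and the noise, the two runs are independent and identically distributed. By Jensen's inequality, both are good with probability at least $(\gamma-T^{-3})_+^2$.

Let $\partial$ denote the difference between the runs, and put
$$I_t=\{i:\partial\hat X_{i,t}=1\},\qquad \xi_{i,t}=\partial\hat A_{i,t}+\sum_a y_{i,t,a}\,\partial\hat X_{\pi_a(i),t-1}.$$
Because the family is ordered, neither $\partial\hat A_{\cdot,t}$ nor $\partial\hat X_{\cdot,t-1}$ depends on $y_{\cdot,t}$. Condition on the noise and on all inputs except $y_{\cdot,t}$. If $|I_{t-1}|\ge m/8$, then by (E) at least $3m/4$ of the $\xi_{i,t}$ are independent fair bits. Fewer than $m/4$ of them equal 1 with probability at most $e^{-m/24}$. The same bound applies to the event that $x$ and $x'$ differ in fewer than $m/8$ places.

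If both runs are good, $I_t$ differs from $\{i:\xi_{i,t}=1\}$ in at most $m/8$ places. Outside the $T+1$ exceptional events above, induction then gives $|I_t|\ge m/8$ for all $t$. Hence, for large $T$,
$$\Pr(I_T\ne\emptyset)\ \ge\ (\gamma-T^{-3})_+^2-(T+1)e^{-m/24}\ \ge\ (\gamma-T^{-3})_+^2-T^{-6}.$$

For (ii), take $\gamma=1$. The right side is at least $1-1/n$, so the same bound holds for some fixed $x,x',y$. The layer $X_{\cdot,T}$ lies in $\mathrm{Far}_{\ell-1}$ for these two interventions.

For (iii), depth less than $2T$ forces $I_T=\emptyset$. Thus $\gamma\le2T^{-3}\le1/n$. ∎

### A.6 Proof for Proposition 2

We use four classical facts.

1. There are graphs with girth greater than $2\ell$, chromatic number greater than $\ell$, and $\ell^{O(\ell)}$ vertices (Erdős, 1959).
2. Every orientation of a graph with chromatic number greater than $\ell$ has a directed path with $\ell$ edges (the Gallai–Roy theorem; Roy, 1967).
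3. For fixed $N,b$ and $\delta>0$, and $q$ large, every subset of $[q]^N$ of density at least $\delta$ contains a product of $N$ sets of size $b$ (Erdős, 1964).
4. For fixed $N,b$, and $q$ large, every function $f$ on $[q]^N$ is *canonical* on some product of $N$ sets of size $b$. This means that for some $J\subseteq[N]$, we have $f(x)=f(x')$ on the product exactly when $x_J=x'_J$ (Rado, 1954).

**The model.** Let $H$ be a graph as in Fact 1, with vertex set $[N]$. Call its vertices *sites*. Each site $a$ has a root $X_a^0$, uniform on $[q]$. For $t=1,\dots,N^2$, add the following nodes.

- For each edge $e=\{a,b\}$, a *box* $M_e^t$ with parents $X_a^0,X_b^0,X_a^{t-1},X_b^{t-1}$. It records $X_a^0$, $X_b^0$ and two *shares*, one for each site. The shares lie in the $\mathbb F_2$-vector space with one basis vector for each possible value of $(X_a^{t-1},X_b^{t-1})$. They are uniform subject to summing to the basis vector of the actual value.
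- For each site $a$, a node $X_a^t$ that records $X_a^0$, $X_a^{t-1}$ and the share of $a$ in each incident box of round $t$.

The number of nodes is $n=O(N^4)$, independently of $q$. Thus $\ell=\Omega(\log n/\log\log n)$.

**The range.** Say that $X_a^t$ and the boxes on edges at $a$ *belong* to $a$. Each such node is $X_a^0$ or a child of it. Given $w,w'$, put $u=w\wedge w'$, and let $I$ be the set of sites to which some node of $D(w,w')$ belongs. Every node belonging to a site of $I$ is either set by $u$ or within $d_u$-distance 2 of $D(w,w')$.

The remaining nodes have the same mechanisms under $w$ and $w'$. Their only outside inputs are single shares from boxes on edges leaving $I$. Such a box is not in $D(w,w')$. Either it is set by $u$, or the share is uniform and independent of the earlier rounds and of the other boxes in its round. By induction on $t$, the remaining nodes have the same joint law under $w$ and $w'$. Hence $\theta(2)=0$.

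**The depth.** Suppose that a GNN has $\mathcal L_2$-error at most $1-1/n$. By averaging, we can fix its noise so that, for at least a $1/n$ fraction of $x\in[q]^N$, its output under $do(X^0=x)$ lies in the support of the true law.

Take $q$ large. Apply Fact 3, and then apply Fact 4 to each of the functions $x\mapsto\hat X_a^t$ in turn. We obtain a product of two-element sets on which all outputs lie in the support and every $\hat X_a^t$ is canonical, with index set $J_a^t$.

We have $J_a^0=\{a\}$, and $J_a^{t-1}\subseteq J_a^t$ because $X_a^t$ records $X_a^{t-1}$. So there is a round $t\le N^2$ with $J_a^t=J_a^{t-1}=:J_a$ for all $a$.

For each edge $\{a,b\}$, the sets $J_a$ and $J_b$ are nested. Otherwise, pick $i\in J_a\setminus J_b$ and $j\in J_b\setminus J_a$, and vary $(x_i,x_j)$ over its four values with the other coordinates fixed. In round $t$, the share of $a$ does not depend on $x_j$, and the share of $b$ does not depend on $x_i$. Summing both shares over the four inputs therefore gives zero. But $(\hat X_a^{t-1},\hat X_b^{t-1})$ takes four distinct values, so this sum equals a sum of four distinct basis vectors, a contradiction.

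Orient each edge towards the larger set, breaking ties arbitrarily. Fact 2 gives a directed path with $\ell$ edges, say from $a$ to $b$. By the girth condition, $a$ and $b$ are at distance $\ell$ in $H$. Since $a\in J_a\subseteq J_b$, the output $\hat X_b^t$ depends on the value assigned to $X_a^0$. These two nodes are at distance at least $\ell$ in $G$, so the depth is at least $\ell$. ∎

### A.7 Proof for Proposition 3

Here the confounders act as one-time pads for a message sent along the path.

**The model.** Let $T=n-3$ and let $q\ge4n^2$ be prime. The graph is
$$S\to X_1\to\dots\to X_T\to Y\leftarrow S'.$$
The roots $S,S'$ and the private noises $A_t$ are uniform on $\mathbb F_q$. A hidden uniform pad $\Lambda_t\in\mathbb F_q^2$ is shared by $X_t$ and its child. With the conventions $M_0=(S,0)$ and $\Lambda_0=0$, define
$$X_t=(M_t,A_t),\qquad M_t=M_{t-1}-\Lambda_{t-1}+(0,A_t)+\Lambda_t,\qquad Y=\langle M_T-\Lambda_T,(S',1)\rangle.$$

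Under any intervention, the unset variables other than $Y$ are independent and uniform, because each $M_t$ receives a new pad. Suppose that $Y$ is unset. If no $X_t$ is set, then $Y=SS'+\sum_tA_t$. Otherwise, let $X_t$ be the last set node among them. Then $\Lambda_t$ is independent of all variables other than $Y$, so $Y$ is uniform and independent of them.

**The range.** Let $w\ne w'$. If $w\wedge w'$ sets $Y$ or some $X_t$, both laws are product measures, and they agree outside $D(w,w')$. Otherwise $G_{w\wedge w'}=G$, and some $X_t$ lies within distance 2 of $D(w,w')$. Once this $X_t$ is omitted, the unset variables are again independent and uniform under both laws. Hence $\theta(2)=0$.

**The depth.** The nodes $S$ and $S'$ are at distance $n-1$. At depth less than $(n-1)/2$, no output depends on both assigned values. So under $do(S=s,S'=s')$, with the noise fixed,
$$\hat Y-\sum_t\hat A_t=\alpha(s)+\beta(s')$$
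for some functions $\alpha,\beta$.

The pairs $(s,s')$ with $\alpha(s)+\beta(s')=ss'$ contain no $2\times2$ rectangle, since one would give $(s_1-s_2)(s_1'-s_2')=0$. A rectangle-free subset of $\mathbb F_q^2$ has at most $2q^{3/2}$ elements (Kővári et al., 1954). Averaging over the noise, there is a pair $(s,s')$ for which the network satisfies $\hat Y-\sum_t\hat A_t=ss'$ with probability at most $2/\sqrt q\le1/n$. The SCM satisfies this identity with probability 1. ∎
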